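# Fast Learning Rate Transfer along the Entire Scaling Law for a Trained Sketch with Aligned Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rate tuned at width $n$ transfers *fast* if reusing it at infinite width costs much less than the loss gap between the two widths. For population gradient descent (GD) on a frozen random sketch, this requires a horizon $T$ below roughly $\sqrt n$. We show that training the sketch can remove the restriction.

Our model is a two-layer quadratic network in the maximal update parameterization (μP), trained by population GD on a teacher with spectrum $k^{-\alpha}$, $\alpha>1$. The covariance of the Gaussian initialization commutes with the teacher, is smaller by bounded factors, and has a generic first entry. The learning rate is tuned on a fixed interval that extends slightly past the stability edge.

We prove fast transfer for every sequence $T\to\infty$, with no relation between $T$ and $n$. This covers the whole scaling law $T^{-(2-1/\alpha)}+n^{-(2\alpha-1)}$, including compute-optimal and overtrained runs. On the compute-optimal frontier, tuning on an arbitrarily slowly growing proxy attains the best loss for the budget to leading order. It also beats every direct grid search by a constant factor.

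## 1. Introduction

The μ-transfer strategy [16] tunes the learning rate of a narrow network and reuses it in a wide one. Let $L_{n,T}(\eta)$ be the loss after $T$ steps at width $n$, with minimizer $\eta_{n,T}$ and minimum $L^*_{n,T}$. Ghosh et al. [7] assess the strategy through three quantities.

- **Loss gap:** $a_{n,T}=|L^*_{n,T}-L^*_{\infty,T}|$.
- **Hyperparameter gap:** $b_{n,T}=|\eta_{n,T}-\eta_{\infty,T}|$.
- **Transfer suboptimality gap:** $c_{n,T}=L_{\infty,T}(\eta_{n,T})-L^*_{\infty,T}$.

They call transfer *fast* if $c_{n,T}=o_p(a_{n,T})$.

The paper [1] proves fast transfer for GD in sketched linear regression, when $T$ is fixed or grows like a small power of $n$. Wen et al. [15] show that, for population GD in that model, horizons $T\asymp n^\gamma$ are admissible only for $\gamma<1/2$. Sakai and Imaizumi [14] reach $T=o(\sqrt n)$ for a linear network with one trained matrix. The obstruction is already visible in [1]. The optimal learning rate lies within $O(\log T/T)$ of the stability edge, and a frozen sketch displaces that edge by $n^{-1/2}$.

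Two things separate this theory from practice. Real proxies are trained for far more than $\sqrt n$ steps. Also, the growing-horizon results above concern fixed features, whereas μP was designed to let features move. We ask whether feature learning can make transfer fast at the horizons where it fails for a frozen sketch.

### 1.1. Our Contributions

We start from the random operator $A=\frac1n\sum_r z_r\otimes z_r$ of [1] and train the features $z_r$ so that $A$ fits a target with eigenvalues $k^{-\alpha}$. All results concern population GD from the aligned initialization of Assumption 1. The trained model is tuned on a fixed interval $[1/2,\eta_+]$ that has the stability edge $\eta=1$ in its interior.

**Fast transfer at every diverging horizon.** We prove $c_{n,T}=o_p(a_{n,T})$ whenever $n,T\to\infty$ (Theorem 2). The horizon may lie below, at, or arbitrarily far above the scale $n^\alpha$ at which width limits the loss. If the features are frozen and the initial covariance has a simple top eigenvalue, transfer fails for $T\gg\sqrt n\log n$ (Proposition 3).

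**Compute-optimal transfer.** With a budget $\mathcal F$ and a cost $nT$ per run, the best allocation has $T\asymp n^\alpha$. A sweep of cost $o(\mathcal F)$ at any smaller, diverging scale on this frontier yields the optimal loss up to a factor $1+o_p(1)$. Every direct grid search loses a constant factor (Theorem 5).

**Implications.** To our knowledge, these are the first fast-transfer guarantees for a nonlinear feature-learning network across a joint width–horizon scaling law. Training drives the top mode to the value set by the teacher, so the initialization no longer determines the edge. The part of the loss that enforces the edge then agrees across widths to relative error $O_p(n^{-1/2})$, uniformly in time. The gain from width comes from the remaining modes. This realizes, in a solvable model, the kind of decomposition conjectured in [7].

## 2. Problem Setting

Let $g=(g_k)_{k\ge1}$ have independent standard Gaussian coordinates, and let $\Sigma=\mathrm{diag}(\lambda_k)$ act on $\ell^2(\mathbb N)$. The teacher and the student are

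$$y=\sum_k\lambda_k(g_k^2-1),\qquad \hat y=\frac1n\sum_{r=1}^n\big(\langle z_r,g\rangle^2-\|z_r\|^2\big).$$

With $A=\frac1n\sum_r z_r\otimes z_r$, the loss is $\frac18\mathbb E(\hat y-y)^2=\frac14\|\Sigma-A\|_F^2$. GD with the μP step size $n\eta$ reads $z_r\leftarrow z_r+\eta(\Sigma-A)z_r$. Hence

$$A_{t+1}=\big(I+\eta(\Sigma-A_t)\big)A_t\big(I+\eta(\Sigma-A_t)\big),\qquad L_{n,T}(\eta)=\tfrac14\|\Sigma-A_T\|_F^2. \tag{1}$$

The initial features are i.i.d. $N(0,S)$. The infinite-width loss $L_{\infty,T}$ is given by (1) with $A_0=S$.

**Assumption 1 (Aligned power laws)** *We have $\lambda_k=k^{-\alpha}$ with $\alpha>1$, and $S=\mathrm{diag}(s_k)$ with $0<\sigma_-\le s_k/\lambda_k\le\sigma_+<1$. The orbit of $s_1$ under $m\mapsto m(2-m)^2$ never equals $1$.*

The last condition excludes countably many values of $s_1$, none of them in $[0.39,1)$. The ratios $s_k/\lambda_k$ are otherwise arbitrary.

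Equivalently, take inputs $x\sim N(0,S)$ and standard Gaussian first-layer weights $w_r$, as in [1], and the target $\sum_k(\lambda_k/s_k)(x_k^2-s_k)$. Then (1) is GD in the whitened coordinates $z_r=S^{1/2}w_r$.

At $A=\Sigma$, the linearization of (1) has multipliers $1-\eta(\lambda_j+\lambda_k)$, so the stability edge is $\eta=1$. We tune over $\mathcal I=[1/2,\eta_+]$, where $\eta_+>1$ depends only on $\alpha$ and $s_1$ and is fixed in Lemma 9. Any choice of minimizers is allowed. Put $\rho=2-1/\alpha\in(1,2)$.

## 3. Transfer under Arbitrary Growing Horizons

**Theorem 1 (Tuned scaling law)** *Under Assumption 1, $1-\eta_{\infty,T}\asymp(\log T)/T$ as $T\to\infty$. There are $c,C>0$ such that, whenever $n,T\to\infty$, with probability tending to one,*

$$c\,(T^{-\rho}+n^{-\alpha\rho})\le L^*_{n,T}\le C\,(T^{-\rho}+n^{-\alpha\rho}).$$

The optimum approaches the edge at the same rate as in [1]. Here, however, this does not limit the horizon.

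**Theorem 2 (Fast transfer at every diverging horizon)** *Under Assumption 1, with tuning over $\mathcal I$, every sequence $T=T_n\to\infty$ satisfies*

$$c_{n,T}/a_{n,T}\xrightarrow{P}0.$$

*More precisely:*

*(i) If $T\le n^{\alpha-\delta}$ for some $\delta>0$, then $b_{n,T}=O_p((\log T)/T)$ and $c_{n,T}/a_{n,T}=O_p(T^{-1+1/\alpha+o(1)})$.*

*(ii) If $T=n^{\alpha-o(1)}$ and $T=O(n^\alpha)$, then $L^*_{n,T}-L^*_{\infty,T}\ge cn^{-\alpha\rho}$ with probability tending to one. Both $b_{n,T}$ and $c_{n,T}/a_{n,T}$ are $O_p(T^{-1/(4\alpha)})$.*

*(iii) If $T/n^\alpha\to\infty$, then $a_{n,T}=(1+o_p(1))\frac14\sum_{k>n}\lambda_k^2$ and $c_{n,T}=o_p(n^{-\alpha\rho})$.*

Every subsequence of horizons has a further subsequence in one of these cases, so they imply the first claim.

The proof splits the loss into a top-mode part $H$ and a remainder $R$. Near the edge, and for all $T$ larger than a constant,

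$$H_{n,T}(\eta)=\big(1+O_p(n^{-1/2})\big)H_{\infty,T}(\eta),\qquad H_{\infty,T}(\eta)\asymp h_T(\eta):=\Big(\sum_{j=0}^T(2\eta-1)^{-2j}\Big)^{-1}. \tag{2}$$

In case (i), we control $R$ by perturbation in time-dependent weighted norms and bound $a_{n,T}$ below by anti-concentration. In cases (ii) and (iii), finite width is no longer a small perturbation. There we show that, despite a step size of order one, $R$ follows an exactly solvable Riccati flow.

To isolate the effect of feature learning, linearize the network in the $z_r$ at initialization. The residual $\mathcal E$ then follows $\mathcal E\leftarrow\mathcal E-\eta(A_0\mathcal E+\mathcal EA_0)$, starting from $\Sigma-A_0$.

**Proposition 3 (Frozen features)** *Suppose Assumption 1 holds and $s_1>s_k$ for all $k\ge2$. Tune the linearized network on any fixed compact interval that has its edge $1/s_1$ in the interior. If $T/(\sqrt n\log n)\to\infty$, then $a^{\rm lin}_{n,T}=O_p(1)$, while $\liminf_n P(c^{\rm lin}_{n,T}>x)\ge1/2$ for every $x>0$.*

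**Remark 4** *The alignment of $S$ with $\Sigma$ is used throughout. We make no claim for isotropic initialization of the $z_r$, other activations, stochastic gradients, or steps above $\eta_+$. In case (iii) we do not bound $b_{n,T}$. The exponents in (i) and (ii) are not claimed to be sharp.*

## 4. Transfer under a Compute Budget

Following [15], a run of width $n$ and horizon $T$ costs $nT$. Let the budget $\mathcal F$ tend to infinity.

Choose a proxy with $n_0\to\infty$ and $T_0\asymp n_0^\alpha$, and a grid on $\mathcal I$ whose mesh tends to zero. Both limits may be arbitrarily slow. Suppose the sweep costs $\mathcal F_0=o(\mathcal F)$, and let $\hat\eta$ be the best grid point. Given target sizes with $MT\le\mathcal F$, train an independent width-$M$ network with $\hat\eta$ for $\lfloor T-\mathcal F_0/M\rfloor$ steps. The total cost is at most $\mathcal F$. Call the resulting loss $L^{\rm tr}$.

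**Theorem 5 (Compute-optimal transfer)** *Under Assumption 1, there are deterministic target sizes with $T\asymp M^\alpha$ and a constant $c>0$ such that the following holds. For every sweep as above and every deterministic sequence $(n',T')$:*

*(a) If $n'T'\le\mathcal F$, then $L^{\rm tr}\le(1+o_p(1))L^*_{n',T'}$.*

*(b) If $n'T'\le\mathcal F/2$, then $L^{\rm tr}\le(1-c)L^*_{n',T'}$ with probability tending to one.*

Part (a) compares transfer with a competitor that is told the best learning rate in $\mathcal I$ for free. Part (b) covers every direct search on $\mathcal I$ with at least two runs of equal size.

For population GD on a frozen sketch with source exponent $\beta$, transfer along the compute-optimal frontier beats direct search if and only if $\beta\ge3\alpha$ [15, Theorem 5]. Our loss exponent $\rho$ corresponds to $\beta=2\alpha$, which lies in the range where it does not.

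## Appendix A. Additional related works

At a fixed horizon, Hayou [8] proves convergence of the optimal learning rate for linear networks, and Wen et al. [15] prove fast transfer for deep polynomial networks. The latter also obtain positive long-horizon results for stochastic gradients, with fixed features. Noci et al. [13] observed that sharpness is nearly independent of width under μP and proposed this as the cause of transfer.

Ben Arous et al. [2] derive the exponents of Theorem 1 for quadratic networks, under gradient flow and small-step SGD from isotropic initialization. Our statement concerns steps at the stability edge with $n$ and $T$ diverging jointly.

Several tools below are standard. The closed form of the Riccati flow is used in [2, 12]. Period-doubling analyses of GD appear in [4, 11]. The time-weighted norms follow the idea of Kato's method [9].

## Appendix B. Notations and gradient-descent identities

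Constants $c,C>0$ depend only on $\alpha$ and $S$ unless stated otherwise. "W.h.p." means with probability tending to one. We write $\|\cdot\|$ for the operator or vector norm, and $\{X,X'\}=XX'+X'X$. Integral comparison gives, for fixed $j\ge1$ and all $\tau,u\ge1$,

$$\sum_k\lambda_k^je^{-c\tau\lambda_k}\asymp\tau^{1/\alpha-j},\qquad \sum_k\min(1,u\lambda_k)\asymp K_u:=u^{1/\alpha}.$$

Set $\theta=0.8$. Fix a sufficiently small $\xi=\xi(\alpha)>0$, with $(1+\xi)(\lambda_2+\xi)<1/2$. We will have $\eta_+\le1+\xi$.

**Blocks.** Separate the first coordinate:

$$A_t=\begin{pmatrix}m_t&v_t^\top\\ v_t&N_t\end{pmatrix},\qquad \Sigma=\begin{pmatrix}1&0\\0&Y\end{pmatrix}.$$

Put $p_t=1-m_t$, $E_t=Y-N_t$, $\beta_t=1+\eta p_t$ and $B_t=I+\eta E_t$. Then $L_{n,T}=H_{n,T}+R_{n,T}$, where

$$H_{n,T}=\tfrac14p_T^2+\tfrac12\|v_T\|^2,\qquad R_{n,T}=\tfrac14\|E_T\|_F^2.$$

Multiplying out (1) gives

$$\begin{aligned}
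m_{t+1}&=f_\eta(m_t)-2\eta\beta_tv_t^\top v_t+\eta^2v_t^\top N_tv_t,& f_\eta(m)&=m(1+\eta-\eta m)^2,\\
v_{t+1}&=\mathcal M_tv_t,& \mathcal M_t&=\beta_t(B_t-\eta m_t)-\eta B_tN_t+\eta^2v_t^\top v_t,\\
E_{t+1}&=\Psi_\eta(E_t)+F_t,& F_t&=\eta\{B_t,v_tv_t^\top\}-\eta^2m_tv_tv_t^\top .
\end{aligned}\tag{3}$$

Here, with $N=Y-E$,

$$\Psi_\eta(E)=E-\eta\{N,E\}-\eta^2ENE=E-\eta\{Y,E\}+2\eta E^2-\eta^2EYE+\eta^2E^3. \tag{4}$$

Bars denote infinite-width quantities. Thus $\bar v_t=0$, and $\bar E_t=\mathrm{diag}(r_k(t))_{k\ge2}$ is diagonal.

**Weighted norms.** Given a cutoff $u\ge2$ and a time $t\le u$, let $J_t=(t+1+(Y+u^{-1})^{-1})^{1/2}$. Define

$$\|X\|_{t,\rm op}=\|J_tXJ_t\|,\qquad \|X\|_{t,F}=\|J_tXJ_t\|_F,\qquad |X|_t=\|X\|_{t,\rm op}+K_u^{-1/2}\|X\|_{t,F}.$$

The symbol $\|\cdot\|_t$ stands for any of the three. Since $J_t^2\succeq t+1$,

$$\max\big(\|XX'\|_t,\|X'X\|_t\big)\le\frac{\|X\|_{t,\rm op}\|X'\|_t}{t+1},\qquad \|X\|_{t+1}\le2\|X\|_t. \tag{5}$$

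For an operator $A$ with blocks $m,v,N$, put $|A|_*=|m|+\|J_0v\|+|N|_0$.

## Appendix C. Basic bounds

### C.1. Sample-covariance estimates

Write $A_0=S^{1/2}GG^\top S^{1/2}/n$, where $G$ has $n$ columns and standard Gaussian entries. Let $V$ consist of the rows $k\ge2$ of $S^{1/2}G/\sqrt n$, so that $N_0=VV^\top$. A subscript $\mathcal K$ selects rows.

We use the following facts for $X=D^{1/2}G/\sqrt n$, with $D\succeq0$ of trace class. First,

$$\mathbb E\|XX^\top-D\|\le C\Big(\sqrt{\|D\|\operatorname{tr}D/n}+\operatorname{tr}D/n\Big),\qquad \mathbb E\|XX^\top-D\|_F^2\le2(\operatorname{tr}D)^2/n;$$

see [10] and [1, Lemma 7]. Gaussian concentration and Chebyshev's inequality then give, w.h.p., $\|X\|^2\le C(\|D\|+\operatorname{tr}D/n)$ and $\|X\|_F^2\le2\operatorname{tr}D$. Finally, an $a\times b$ standard Gaussian matrix with $a\ge b$ has least singular value at least $\sqrt a-\sqrt b-x$, with probability at least $1-e^{-x^2/2}$ [6].

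**Lemma 6** *(a) If $u=O(n^\alpha)$, then $|A_0-S|_*=O_p(\sqrt{K_u/n})$.*

*(b) W.h.p., $c\Sigma-Cn^{-\alpha}\preceq A_0\preceq C(\Sigma+n^{-\alpha})$.*

*(c) For each fixed integer $j\ge1$ and $\mathcal K=(jn,(j+2)n]$, w.h.p. $V_{\mathcal K}^\top V_{\mathcal K}\succeq c_jn^{-\alpha}I_n$.*

**Proof** For (a), the operator $D=J_0^2\,\mathrm{diag}(s_k)_{k\ge2}$ has norm at most $2$ and trace $O(K_u)$. Apply the two expectation bounds, together with $\mathbb E\|J_0v_0\|^2=s_1\operatorname{tr}D/n$ and $\operatorname{Var}m_0=2s_1^2/n$.

The upper bound in (b) is the case $D=S(\Sigma+n^{-\alpha})^{-1}$. For the lower bound, split a vector as $x=x'+x''$ at coordinate $n/2$. Then $\langle x,A_0x\rangle\ge\frac12\langle x',A_0x'\rangle-\langle x'',A_0x''\rangle$. Apply the singular value estimate to the first term and the upper bound to the second.

Part (c) is the singular value estimate for a $2n\times n$ block. ∎

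### C.2. The infinite-width tail

Let $\lambda_k-\hat r_k(\tau)$ solve the logistic equation $\dot y=2y(\lambda_k-y)$ with $y(0)=s_k$.

**Lemma 7** *Uniformly over $\eta\in[1/2,1+\xi]$ and $k\ge2$:*

*(a) $c\lambda_ke^{-Ct\lambda_k}\le r_k(t)\le(\lambda_k-s_k)e^{-ct\lambda_k}$.*

*(b) $R_{\infty,T}(\eta)\asymp-R_{\infty,T}'(\eta)\asymp T^{-\rho}$.*

*(c) $\partial r_k(T)/\partial s_k\le-c$ if $T\lambda_k\le1$.*

*(d) $|r_k(t)-\hat r_k(\eta t)|\le C\lambda_k^2e^{-ct\lambda_k}$.*

**Proof** Put $\gamma=\eta\lambda_k$, which stays below a constant smaller than $1/2$. Put $x_t=1-r_k(t)/\lambda_k$. Then $x_{t+1}=\phi(x_t,\gamma)$ with $\phi=x(1+\gamma(1-x))^2$, and

$$1-\phi=(1-x)\big(1-2\gamma x-\gamma^2x(1-x)\big).$$

For $x\in[\sigma_-,1]$, the last factor lies in $[1-2\gamma,1-2\gamma\sigma_-]$. This proves (a) and the order of $R_{\infty,T}$.

Next, $1-2\gamma\le\partial_x\phi\le\phi/x$. So products of $\partial_x\phi$ along the orbit are at most $1/\sigma_-$, and they are at least $c$ up to time $T$ if $T\lambda_k\le1$. This gives (c).

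Also $\partial_\gamma\phi=2x(1-x)(1+\gamma(1-x))\in[0,1]$. It is at least $c$ up to time $T$ if $T\lambda_k\le1$. Hence $0\le\partial_\gamma x_T\le CT$, with $\partial_\gamma x_T\ge cT$ in that case. Summing $-R_{\infty,T}'=\frac12\sum_kr_k(T)\lambda_k^2\,\partial_\gamma x_T$ proves (b).

For (d), each step multiplies $1/x-1$ by a factor $e^{-2\gamma+O(\gamma^2)}$ that is at most $e^{-c\gamma}$. The logistic flow multiplies it by $e^{-2\gamma}$. After $t$ steps the difference is at most $Ct\gamma^2e^{-ct\gamma}\le C\gamma e^{-ct\gamma/2}$. ∎

By (a), the entries of $J_t^2\bar E_t$ are at most $C\min(1,u\lambda_k)e^{-ct\lambda_k}$. Therefore

$$|\bar E_t|_t\le C,\qquad |Y\bar E_t|_t\le C/(t+1). \tag{6}$$

### C.3. Stability of the tail recursion

**Lemma 8** *Let $\bar E_t$ be the infinite-width solution at $\eta_0\in[1/2,1+\xi]$. Let $\eta\in\mathbb C$ satisfy $|\eta-\eta_0|\log u\le c$. Suppose that $E_{t+1}=\Psi_\eta(E_t)+F_t$ and $E'_{t+1}=\Psi_\eta(E'_t)+F'_t$ for $t<t'\le u$, with arbitrary forcing terms.*

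*(a) Put $d_t=\|E_t-\bar E_t\|_{t,\rm op}+\|E'_t-\bar E_t\|_{t,\rm op}$. If $\max_{t<t'}d_t+\sum_{t<t'}d_t/(t+1)\le C_0$, then*

$$\max_{t\le t'}\|E_t-E_t'\|_t\le C(C_0)\Big(\|E_0-E_0'\|_0+\sum_{t<t'}\|F_t-F_t'\|_t\Big).$$

*(b) Put $D=|E_0-\bar E_0|_0+\sum_{t<t'}|F_t|_t+|\eta-\eta_0|\log u$. If $D\le c/\log u$, then $|E_t-\bar E_t|_t\le CD$ for $t\le t'$.*

**Proof** The derivative of $\Psi_{\eta_0}$ at $\bar E_t$ is

$$X\mapsto\tfrac12\{q_t,X\}+\eta_0^2\bar E_tX\bar E_t,\qquad q_t=I-2\eta_0\bar N_t+2\eta_0\bar E_t(I-\eta_0\bar N_t).$$

The diagonal entries of $q_t$ lie between $0$ and $\exp(-c\lambda_k+Cr_k(t))$, and $\sum_tr_k(t)\le C$. Hence, for every finite set of times $\mathcal S$,

$$0\preceq q_{\mathcal S}:=\prod_{j\in\mathcal S}q_j\preceq Ce^{-c|\mathcal S|Y}.$$

Let $\mathcal U(t,s)$ be the composition of the maps $\frac12\{q_j,\cdot\}$ for $s\le j<t$. Each map averages a left and a right multiplication. So $\mathcal U(t,s)X=\mathbb E[q_{\mathcal S}Xq_{\mathcal S^c}]$, where $\mathcal S$ is a uniformly random subset of $\{s,\dots,t-1\}$.

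Put $\nu=(t-s+1)/(|\mathcal S|+1)$. By the binomial tail bound, each moment of $\nu$ is bounded uniformly in $s,t$. Since $J_t^2J_s^{-2}\preceq2+(t-s)Y$,

$$\|J_tJ_s^{-1}q_{\mathcal S}Y^j\|\le C\nu^{j+1/2}(t-s+1)^{-j},\qquad j=0,1.$$

The same argument applies to $\mathcal S^c$. Averaging gives

$$\|\mathcal U(t,s)X\|_t\le C\|X\|_s,\qquad \|\mathcal U(t,s)\{Y,X\}\|_t\le\frac{C\|X\|_s}{t-s+1}. \tag{7}$$

By (4)–(6), the difference $X_t=E_t-E_t'$ satisfies

$$X_{t+1}=\tfrac12\{q_t,X_t\}-(\eta-\eta_0)\{Y,X_t\}+\mathcal R_t+F_t-F_t',$$

$$\|\mathcal R_t\|_t\le C(C_0)\Big(\frac1{(t+1)^2}+\frac{d_t+|\eta-\eta_0|}{t+1}\Big)\|X_t\|_t.$$

Unroll this recursion using (7). The terms $(\eta-\eta_0)\{Y,X_s\}$ contribute at most $C|\eta-\eta_0|(\log u)\max_{s\le t}\|X_s\|_s$, which is absorbed for small $c$. The coefficients in the bound on $\mathcal R_t$ have bounded sum. The discrete Grönwall inequality proves (a).

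For (b), take $E'_t=\bar E_t$ and $F_t'=\Psi_{\eta_0}(\bar E_t)-\Psi_\eta(\bar E_t)$. By (5) and (6), $|F_t'|_t\le C|\eta-\eta_0|/(t+1)$. Now induct on $t'$. The conclusion at earlier times verifies the hypothesis of (a) with $C_0=1$. ∎

## Appendix D. The top mode and the optimal stepsize

**Lemma 9 (Forced scalar map)** *There are $\delta_0\in(0,\xi]$ and $t_*<\infty$ such that the following holds with $\eta_+=1+\delta_0$. Let $\eta\in\mathcal I$. Let a real sequence satisfy $|m_0-s_1|\le\epsilon\le c$ and $|m_{t+1}-f_\eta(m_t)|\le\epsilon\theta^{2t}$ for $t<t'$. Then $|m_t|\le2$ for $t\le t'$. For $t_*\le t\le t'$ we have $|p_t|\le2\xi$, and:*

*(a) If $\eta\le1-\delta_0$, then $|p_t|\le Ce^{-ct}$.*

*(b) If $|\eta-1|\le\delta_0$, then $p_t=(1+O(\epsilon))\bar p_t$, $|\bar p_t|\ge c\,0.9^t$, and $\bar p_t^2\asymp h_t(\eta)$.*

**Proof** *Convergence for $\eta\le1$.* The map $f_\eta$ preserves $[0,3/2]$. Along a nonzero two-cycle, the positive factors $\beta=1+\eta-\eta m$ must be reciprocal. This forces $\beta=1$ or $\beta+1/\beta=1+\eta$. So for $\eta\le1$ there is no orbit of minimal period two.

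Coppel's theorem [5] states that every orbit of a continuous self-map of a compact interval without such cycles converges. Our orbit stays positive and $0$ is repelling. Hence $\bar m_t\to1$.

*Normal form.* Put $\mu=1-2\eta$. In the variable $p$, the map is $p\mapsto\mu p+(2\eta-\eta^2)p^2+\eta^2p^3$. For $\eta$ near $1$, the substitution $x=p+\frac{2\eta-\eta^2}{\mu-\mu^2}p^2$ removes the quadratic term. At $\eta=1$ it gives $x\mapsto-x+2x^3+O(x^4)$. Thus, for $|x|,|\eta-1|\le\xi$, the map is $x\mapsto\mu x\psi(x)$ with

$$\psi(x)=1-(2+O(\xi))x^2,\qquad x\psi'(x)=-(4+O(\xi))x^2.$$

If $|\eta-1|\le\xi^2/10$, it sends $\{|x|\le\xi\}$ into $\{|x|\le\xi-\xi^3/2\}$.

*Trapping intervals.* By Assumption 1, the orbit at $\eta=1$ reaches $0<|x|<\xi/2$ at some time. Choose $\delta_0\le\xi^2/10$ so that this holds at that time for all $|\eta-1|\le\delta_0$.

For $\eta\in[1/2,1-\delta_0]$, the map contracts $|p|$ by the factor $1-\delta_0$ on a fixed smaller interval. By compactness, all these orbits enter its middle half within a bounded time. Let $t_*$ exceed both times.

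Up to time $t_*$ we have $|m_t-\bar m_t|\le C\epsilon$. Afterwards the forced orbit stays in its trapping interval, since the forcing is smaller than the margin. This proves (a) and the bounds on $|m_t|$ and $|p_t|$.

*Part (b).* We have $|x_{t_*}|\ge c$ and $|\mu\psi|\ge0.9>\theta^2$. Hence $|x_t|\ge c\,0.9^t$, and

$$x_{t+1}=\mu x_t\psi(x_t)\big(1+O(\epsilon\,0.72^t)\big).$$

In particular $x_t$ and $\bar x_t$ have the same sign. On each half-line, the map $\log|x|\mapsto\log|x\psi(x)|$ has derivative $1+x\psi'/\psi\in[0,1]$. Summing the errors gives $|\log(x_t/\bar x_t)|\le C\epsilon$, and the same bound follows for $p_t/\bar p_t$.

Finally, $\bar x_{t+1}^{-2}=\mu^{-2}(\bar x_t^{-2}+4+O(\xi))$. Iterating gives $\bar x_t^{-2}\asymp\sum_{j\le t}\mu^{-2j}$. ∎

We next record two consequences of (3), valid also for complex $\eta$ near $\eta_0$ and complex symmetric data. They use $\|J_0XJ_0^{-1}\|\le|X|_t$ and $J_t^2\preceq(t+1)J_0^2$. First, if $|m_t|\le2$, $\|J_0v_t\|\le1$ and $|E_t-\bar E_t|_t\le1$, then

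$$\|J_0\mathcal M_tJ_0^{-1}\|\le C,\qquad |m_{t+1}-f_\eta(m_t)|+\frac{\|F_t\|_t}{t+1}\le C\|J_0v_t\|^2. \tag{8}$$

Second, if $|p_t|$, $\|J_0v_t\|$, $|E_t-\bar E_t|_t$ and $|\eta-\eta_0|$ are all at most $3\xi$, then

$$\|J_0\mathcal M_tJ_0^{-1}\|\le\theta. \tag{9}$$

Indeed, in this norm $\mathcal M_t$ is within $O(\xi)$ of the diagonal operator $\bar B_t(I-\eta_0\bar N_t)-\eta_0$. The entries of the latter are within $\eta_0\lambda_2$ of $1-\eta_0$, so they lie in $[-3/4,3/4]$.

**Proposition 10** *(a) If $A_0$ is real and $|A_0-S|_*\le\epsilon\le c/\log u$, then for all $\eta\in\mathcal I$ and $t\le u$,*

$$|E_t-\bar E_t|_t\le C\epsilon,\qquad \|J_0v_t\|\le C\epsilon\theta^t.$$

*(b) There is a constant $u_0$ such that, w.h.p., the following holds for all $\eta\in\mathcal I$ and $t\ge u_0$. We have $\|E_t\|_F\le\xi$, $\|F_t\|_F\le C\theta^{2t}$, and*

$$\|E_{t+1}\|_F^2\le\|E_t\|_F^2-\eta\operatorname{tr}(E_tN_tE_t)+C\theta^{2t}. \tag{10}$$

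*For $T\ge u_0$, (2) holds uniformly over $T$ and $|\eta-1|\le\delta_0$. For $\eta\le1-\delta_0$, both $H_{n,T}$ and $H_{\infty,T}$ are at most $Ce^{-cT}$.*

**Proof** (a) Take $\eta_0=\eta$, and suppose $\|J_0v_s\|\le C_1\epsilon\theta^s$ for $s\le t$. By (8), the tail forcing has total norm $O(\epsilon^2)$, and the scalar forcing is at most $\epsilon\theta^{2s}$. So Lemmas 8(b) and 9 apply up to time $t+1$.

The multiplier of $v$ is bounded by (8) before time $t_*$, and by (9) afterwards. The induction closes with $C_1=(C/\theta)^{t_*}$.

(b) Fix $u=u_0\ge t_*$ such that $\|\bar E_{u_0}\|_F\le\xi/2$ on $\mathcal I$. By Lemma 6, part (a) applies with $\epsilon=O_p(n^{-1/2})$.

Suppose $\|E\|_F\le\xi$ and $N=Y-E\succeq0$, and write $w=\operatorname{tr}(ENE)\le\xi^2$. The map $\eta\{N,\cdot\}$ has spectrum in $[0,1]$. Hence $\|E-\eta\{N,E\}\|_F^2\le\|E\|_F^2-2\eta w$. Also $\|ENE\|_F\le w$. Thus (4) gives $\|\Psi_\eta(E)\|_F^2\le\|E\|_F^2-\eta w$.

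Continue the induction beyond $u_0$ in unweighted norms. The forcing is $O(\epsilon^2\theta^{2t})$, so the last inequality keeps $\|E_t\|_F\le\xi$ and yields (10). Lemma 9 keeps $|p_t|\le2\xi$. Then $\mathcal M_t=1-\eta-\eta Y+O(\xi)$ has norm at most $\theta$, which closes the induction.

The claims about $H$ follow from Lemma 9. For $|\eta-1|\le\delta_0$ we also use $\|v_T\|^2\le C\epsilon^2\theta^{2T}\le C\epsilon^2\bar p_T^2$. ∎

From now on we work on the event in (b). Note that $h_T$ is increasing, $h_T(1)=1/(T+1)$, and $h_T(1-3\log T/T)\le T^{-12}$.

**Lemma 11 (Location of the optimum)** *Let $n\le\infty$, $T\to\infty$ and $3\log T/T\le\zeta=o(1)$. Suppose that on $[1/2,1]$,*

$$|R_{n,T}-\varphi|\le\zeta T^{-\rho},\qquad \varphi\le CT^{-\rho},\qquad 0<\chi T^{-\rho}\le-\varphi'\le CT^{-\rho}.$$

*Let $\hat\eta$ minimize $L_{n,T}$ over a subset of $\mathcal I$ that meets $[1-\zeta,1-3\log T/T]$. Then $\hat\eta<1$, and*

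$$H_{n,T}(\hat\eta)+\chi T^{-\rho}(1-\hat\eta)\le C\zeta T^{-\rho},\qquad L_{n,T}(\hat\eta)=\varphi(1)+O(\zeta T^{-\rho}).$$

**Proof** Evaluating at a point of the stated interval gives $L_{n,T}(\hat\eta)\le\varphi(1)+C\zeta T^{-\rho}$. This is $o(1/T)$ because $\rho>1$. On the other hand, $H_{n,T}\ge c/T$ on $[1,\eta_+]$. Hence $\hat\eta<1$, and therefore

$$L_{n,T}(\hat\eta)\ge H_{n,T}(\hat\eta)+\varphi(1)+\chi T^{-\rho}(1-\hat\eta)-\zeta T^{-\rho}.$$

Comparing the two bounds proves the lemma. ∎

Apply the lemma with $n=\infty$ and $\varphi=R_{\infty,T}$. By Lemma 7(b),

$$0<1-\eta_{\infty,T}\le\frac{C\log T}T,\qquad H_{\infty,T}(\eta_{\infty,T})\le L^*_{\infty,T}-R_{\infty,T}(1)\le CT^{-1-\rho}\log T. \tag{11}$$

For $\eta<1$ we have $h_T(\eta)\ge(2\eta-1)^{2T}/(T+1)$. So (11) also gives $1-\eta_{\infty,T}\ge c\log T/T$.

## Appendix E. Horizons below the capacity scale

In this section the cutoff is $u=T$, and $K=K_T$. Put $t_1=\lceil40\log T\rceil$ and $\kappa=\exp(-(\log T)^{2/3})$. Run (3) until time $t_1$ and set $F_t=0$ afterwards. Call the resulting tail $\tilde E_t$, and put

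$$\tilde R(\eta,A_0)=\tfrac14\operatorname{tr}\tilde E_T^2.$$

This is a polynomial in $(\eta,A_0)$. For diagonal $A_0$ it equals the true tail loss.

**Lemma 12** *For large $T$, let $\eta\in[1/2,1]$ and $|A_0-S|_*\le\epsilon\le\kappa/2$. Then the first and second derivatives of $\tilde R$ in $(\eta,A_0)$ have norm at most $T^{-\rho+o(1)}$. For real $A_0$, the true tail loss differs from $\tilde R$ by at most $C\epsilon^2T^{-10}$.*

**Proof** Fix $\eta_0\in[1/2,1]$. Take complex $\eta$ and complex symmetric $A_0$, within distance $\kappa$ of $\eta_0$ and $S$ respectively. We claim that for $t\le t_1$,

$$\|J_0v_t\|\le C\kappa\theta^t,\qquad |E_t-\bar E_t|_t\le C\kappa\log T,\qquad |m_t-\bar m_t|\le\kappa^{1/2}.$$

The first two bounds propagate by (8), (9) and Lemma 8(b), as in Proposition 10.

For the third, Lemma 9 gives $|\bar p_t|\le C(t+1)^{-1/2}$, because $\eta_0\le1$. Also $|f'_{\eta_0}(m)|\le1+C|1-m|$ for $|m|\le2$. Hence

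$$|m_{t+1}-\bar m_{t+1}|\le\big(1+C(t+1)^{-1/2}+C\kappa^{1/2}\big)|m_t-\bar m_t|+C\kappa.$$

Iterating gives the bound $C\kappa t_1e^{C\sqrt{t_1}}=o(\kappa^{1/2})$. This closes the induction.

Lemma 8(b) now yields $|\tilde E_T|_T\le C$. So $|\tilde R|\le CK/T^2=CT^{-\rho}$ on this complex neighborhood. Cauchy's estimates bound the derivatives by $CT^{-\rho}\kappa^{-2}=T^{-\rho+o(1)}$.

For real data, Proposition 10(a) and Lemma 8 give $|E_T-\tilde E_T|_T\le C\epsilon^2\sum_{t\ge t_1}t\theta^{2t}\le C\epsilon^2T^{-10}$. ∎

**Proof of Theorem 2(i).** Put $\epsilon=\sqrt{K/n}\log T$. By hypothesis, $\epsilon$ is at most a negative power of $T$. By Lemma 6, $|A_0-S|_*\le\epsilon$ w.h.p. For $\varphi=\tilde R(\cdot,A_0)$, Lemma 12 gives

$$|\varphi-R_{\infty,T}|+|\varphi'-R'_{\infty,T}|\le\epsilon T^{-\rho+o(1)}\quad\text{on }[1/2,1]. \tag{12}$$

Lemma 11 therefore applies with $\chi=c$ and $\zeta=3\log T/T$. Both optimizers lie within $C\log T/T$ of $1$, which bounds $b_{n,T}$. At both of them, $H_{\infty,T}\le CT^{-1-\rho}\log T$.

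Put $\Delta=L_{n,T}-L_{\infty,T}$ and $\Delta_1=\varphi(1)-R_{\infty,T}(1)$. By (2), (12) and Lemma 12, at both optimizers,

$$\Delta=\Delta_1+O(\epsilon T^{-1-\rho+o(1)}).$$

Optimality gives $c_{n,T}\le\Delta(\eta_{\infty,T})-\Delta(\eta_{n,T})$. It also places $L^*_{n,T}-L^*_{\infty,T}$ between these two values of $\Delta$. Thus

$$c_{n,T}+\big|a_{n,T}-|\Delta_1|\big|\le\sqrt{K/n}\;T^{-1-\rho+o(1)}. \tag{13}$$

It remains to bound $|\Delta_1|$ from below. Let $P$ project onto the coordinates in $\mathcal K=(K,2K]$, and put $y=\|G_{\mathcal K}\|_F/\sqrt{n|\mathcal K|}$. Condition on the direction of $G_{\mathcal K}$ and on all other rows. The variable $y$ is independent of these, and it is a rescaled chi variable with density at most $C\sqrt{nK}$. We have

$$A_0=A(y)=\big(I+(y-1)P\big)A(1)\big(I+(y-1)P\big).$$

W.h.p., $|y-1|\le\epsilon$ and $|A(1)-S|_*\le C\epsilon$. On the latter event, for every $y$ with $|y-1|\le\epsilon$, we have $A(y)=S+O(\epsilon)$ and $A'(y)=2PS+O(\epsilon)$ in the norm $|\cdot|_*$. Lemmas 12 and 7 then give

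$$\frac d{dy}\tilde R(1,A(y))=\sum_{k\in\mathcal K}s_kr_k(T)\frac{\partial r_k(T)}{\partial s_k}+o(T^{-\rho})\le-cT^{-\rho}.$$

Consequently, for every $x>0$,

$$P\big(|\Delta_1|\le xT^{-\rho}(nK)^{-1/2}\big)\le Cx+o(1).$$

Combining this with (13) gives $c_{n,T}/a_{n,T}=O_p(KT^{-1+o(1)})$. ∎

## Appendix F. Horizons at and beyond the capacity scale

### F.1. The Riccati flow

For $\tau>0$, put $\Gamma=(I-e^{-2\tau Y})Y^{-1}$ and $\mathcal B=\Gamma^{1/2}e^{\tau Y}V$. Define

$$W=(I_n+\mathcal B^\top\mathcal B)^{-1},\qquad \hat V=e^{\tau Y}VW^{1/2},\qquad \hat N=\hat V\hat V^\top.$$

Differentiation shows that $\hat N'=\{Y,\hat N\}-2\hat N^2$ and $\hat N(0)=N_0$. Put $\hat E=Y-\hat N$ and $\hat R=\frac14\|\hat E\|_F^2$. Then

$$\hat E'=-\{Y,\hat E\}+2\hat E^2,\qquad -\hat R'=\operatorname{tr}(\hat E\hat N\hat E)=\|\hat E\hat V\|_F^2.$$

Let $\mathcal A=e^{-2\tau Y}+\Gamma^{1/2}N_0\Gamma^{1/2}=I-\Gamma^{1/2}E_0\Gamma^{1/2}$. The Woodbury identity gives

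$$\Gamma^{1/2}\hat E\,\Gamma^{1/2}=(I+\mathcal B\mathcal B^\top)^{-1}-e^{-2\tau Y}=e^{-\tau Y}(\mathcal A^{-1}-I)e^{-\tau Y}. \tag{14}$$

Equivalently, $\hat E=e^{-\tau Y}Qe^{-\tau Y}$, where

$$Q=E_0(I-\Gamma E_0)^{-1}=E_0+E_0\Gamma^{1/2}\mathcal A^{-1}\Gamma^{1/2}E_0.$$

We will use $\Gamma\preceq\min(Y^{-1},2\tau)$ and $\Gamma^{-1}-Y=\Gamma^{-1}e^{-2\tau Y}\preceq1/(2\tau)$. Set $\Omega=Y+n^{-\alpha}$ and $\Theta=e^{-\tau Y}\Omega^{1/2}$. A superscript $\infty$ denotes the diagonal flow started from $\bar N_0$, so that $\hat E^\infty=\mathrm{diag}(\hat r_k)$.

In the next two statements, $T\to\infty$ and $T\le\omega n^\alpha$ for a fixed $\omega\ge1$. Constants may depend on $\omega$.

**Lemma 13** *W.h.p., for all $\tau\le2\omega n^\alpha$:*

*(a) $\|\mathcal A^{-1}\|\le C$, and $\hat E=\Theta\mathcal O\Theta$ with $\|\mathcal O\|\le C$. In particular, $\|\hat E\|\le C/(1+\tau)$.*

*(b) $-\hat R'(\tau)\ge cn^{1-3\alpha}$.*

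*(c) If $T/2\le\tau\le2T$, then $\hat R(\tau)\le CT^{-\rho}$ and $-\hat R'(\tau)\le CT^{-1-\rho}$.*

**Proof** (a) By Lemma 6(b) and $N_0\succeq0$, for every $\vartheta\in[0,1]$,

$$\mathcal A\succeq e^{-2\tau Y}+\vartheta\,\Gamma(cY-Cn^{-\alpha}).$$

Entries with $c\lambda_k\ge2Cn^{-\alpha}$ are at least $\min(1,c\vartheta/2)$. The others are at least $e^{-C'\omega}-C'\omega\vartheta$. A small $\vartheta$ therefore bounds $\mathcal A^{-1}$. Since $\|\Omega^{-1/2}E_0\Omega^{-1/2}\|\le C$ and $\|\Gamma\Omega\|\le C$, the formula for $Q$ bounds $\mathcal O=\Omega^{-1/2}Q\Omega^{-1/2}$.

(b) Put $U=V^\top e^{2\tau Y}V$. Lemma 6(c) gives $U\succeq cn^{-\alpha}$. Hence $W^{-1}\preceq I+2\tau U\preceq Cn^\alpha U$, and

$$\hat V^\top\hat V=W^{1/2}UW^{1/2}\succeq c_0n^{-\alpha}.$$

The rows $k\le n/2$ of $V$ annihilate a subspace of dimension at least $n/2$. On it, the quadratic form of $W^{-1}$ is at most $C$, by Lemma 6(b). Thus $\operatorname{tr}W\ge cn$.

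Choose $j$ with $j^{-\alpha}\le c_0/2$, and take $\mathcal K$ from Lemma 6(c). Row $k$ of $\hat E\hat V$ is row $k$ of $\hat V$ multiplied by $\lambda_k-\hat V^\top\hat V$. Therefore

$$-\hat R'\ge cn^{-2\alpha}\|\hat V_{\mathcal K}\|_F^2\ge cn^{-2\alpha}\operatorname{tr}(WV_{\mathcal K}^\top V_{\mathcal K})\ge cn^{1-3\alpha}.$$

(c) At $\tau=T/2$, w.h.p.,

$$\|\mathcal A-I\|_F\le\|\Gamma Y\|_F+\|\Gamma^{1/2}V\|\,\|\Gamma^{1/2}V\|_F\le C\sqrt{K_T}.$$

So (14) gives $\hat R(T/2)\le CK_T/T^2$, and $\hat R$ is decreasing. Finally,

$$-\hat R'\le\|Y^{1/2}\hat E\|_F^2+\|\hat E\|\,\|\hat E\|_F^2\le C\|Y^{1/2}\Theta\|_F^2\|\Theta\|^2+CT^{-1-\rho}\le CT^{-1-\rho}.\qquad∎$$

### F.2. Large steps follow the flow

**Proposition 14** *W.h.p., $\sup_{\eta\in\mathcal I}|R_{n,T}(\eta)-\hat R(\eta T)|\le T^{-\rho-1/(3\alpha)}$.*

**Proof** Fix a small $\delta>0$ and put $t_0=\lfloor T^{1-\delta}\rfloor$.

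*Local errors.* Let $t\le u\le T$ and $\tau\in[\eta t,\eta(t+1)]$. Let $\mathcal W$ be a word of length three in $Y$ and $\hat E(\tau)$ that contains $\hat E$. We claim that

$$\|\mathcal W\|_{t,F}\le C/(t+1). \tag{15}$$

For $j=0,1,2$ we have $\|J_tY^j\Theta\|\le C(t+1)^{-j}$ and $\|Y^j\Theta^2\|\le C(t+1)^{-1-j}$. Substituting $\hat E=\Theta\mathcal O\Theta$ and multiplying these bounds gives $C(t+1)^{-2}$ in operator norm.

If $\mathcal W$ contains $Y$, estimate one copy by $\|Y\|_F\le C$ instead. This costs one power of $t+1$ and proves (15). For $\mathcal W=\hat E^3$, use $\|J_t\hat E\|^2\le C/(t+1)$ and $\|\hat E\|_F\le\|E_0\|_F\le C$.

The second derivative $\hat E''$ is a sum of such words. By Taylor's theorem and (4), the bound (15) therefore also holds for

$$F_t':=\hat E(\eta(t+1))-\Psi_\eta(\hat E(\eta t)).$$

*Times up to $t_0$.* Use the cutoff $u=t_0$. By Lemma 6, w.h.p. $|A_0-S|_*\le\epsilon:=T^{-\delta/(3\alpha)}$, so Proposition 10(a) applies. We also have

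$$Q-Q^\infty=(I+Q\Gamma)(E_0-\bar E_0)(I+\Gamma Q^\infty).$$

For $\tau\le2t_0$, the operators $J_0QJ_0$, $J_0Q^\infty J_0$ and $\Gamma J_0^{-2}$ have bounded norm. So does $J_te^{-\eta tY}J_0^{-1}$. Hence $\|\hat E(\eta t)-\hat E^\infty(\eta t)\|_{t,\rm op}\le C\epsilon$. By Lemma 7(d), $\|\hat E^\infty(\eta t)-\bar E_t\|_{t,\rm op}\le C/(t+1)$.

Thus Lemma 8(a) applies to $E_t'=\hat E(\eta t)$, with $d_t\le C\epsilon+C/(t+1)$. Write $X_t=E_t-\hat E(\eta t)$. The lemma gives $\|X_{t_0}\|_{t_0,F}\le C\log T$, so

$$\|X_{t_0}\|_F\le C(\log T)/t_0.$$

*Times after $t_0$.* Subtract the Euler expansions of the two trajectories:

$$X_{t+1}=X_t-\eta\{N_t-\hat E(\eta t),X_t\}-\eta^2E_tN_tE_t+F_t+O(t^{-2}).$$

The last error is in Frobenius norm, by (15) with $u=T$.

We have $0\preceq\eta N_t\preceq1/2$ and $\|\hat E(\eta t)\|\le C/t$. So the linear map acting on $X_t$ has norm at most $1+C/t$ on Hilbert–Schmidt operators. By (10),

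$$\sum_{t\ge t_0}\|E_tN_tE_t\|_F\le C\|E_{t_0}\|_F^2+C\theta^{2t_0}\le Ct_0^{-\rho}.$$

It follows that $\|X_T\|_F\le C(T/t_0)^C(\log T)/t_0\le T^{-1+C'\delta}$, where $C'$ does not depend on $\delta$. Together with Lemma 13(c), this bounds the difference of the losses by $CT^{-\rho-1/(2\alpha)+C'\delta}$. Take $\delta$ small. ∎

### F.3. The gain from width

Put $\mathcal L_n=\frac14\sum_{k>n}\lambda_k^2\asymp n^{-\alpha\rho}$.

**Lemma 15** *(a) $\hat R(T)-\hat R^\infty(T)\ge cn^{-\alpha\rho}-O_p(T^{-\rho}n^{-1/2})$.*

*(b) For each $\varepsilon\in(0,1/4)$ there is $x\ge1$ such that, w.h.p., $\hat R(xn^\alpha)\le(1+C\varepsilon)\mathcal L_n$.*

**Proof** (a) Expand

$$4(\hat R-\hat R^\infty)=\|\hat N-\hat N^\infty\|_F^2-2\sum_k\hat r_k\,(\hat N_{kk}-\hat N^\infty_{kk}).$$

The operator $\hat N$ has rank at most $n$, and $\hat N^\infty\succeq\sigma_-Y$. By the Eckart–Young theorem, the first term is at least $cn^{-\alpha\rho}$.

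Since $(\hat N^2)_{kk}\ge\hat N_{kk}^2$, each $\hat N_{kk}$ is a subsolution of the logistic equation. The logistic flow is increasing and concave in its initial value, with slope at most $1/\sigma_-$ at $s_k$. Hence

$$\hat N_{kk}-\hat N_{kk}^\infty\le C|(N_0)_{kk}-s_k|.$$

The right side has mean at most $C\lambda_kn^{-1/2}$. Summing against $0\le\hat r_k(T)\le C\lambda_ke^{-2T\lambda_k}$ proves (a).

(b) Let $\tau=xn^\alpha$ and $Z=\Gamma^{-1/2}(I+\mathcal B\mathcal B^\top)^{-1}\Gamma^{-1/2}$. By (14),

$$\|\hat E-Z\|\le\frac1{2\tau},\qquad 0\preceq Z\preceq Y+\frac1{2\tau},\qquad \hat N\preceq Y+\frac1{2\tau}.$$

Let $P$ and $P'$ project onto the tail coordinates $k\le(1-2\varepsilon)n$ and $k\le(1-\varepsilon)n$, respectively. For a unit vector $w=Pw$,

$$\langle w,Zw\rangle=\min_{z\in\mathbb R^n}\ \|\Gamma^{-1/2}w-\mathcal Bz\|^2+\|z\|^2.$$

Take the least-norm solution of $P'\mathcal Bz=\Gamma^{-1/2}w$. The singular value estimate for $P'G$ and Lemma 6(b) give

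$$\|z\|^2\le C_\varepsilon n^{-\alpha}e^{-2x(1-2\varepsilon)^{-\alpha}},\qquad \|(I-P')\mathcal B\|^2\le Cx\,e^{2x(1-\varepsilon)^{-\alpha}}.$$

Thus $\|PZP\|\le C_\varepsilon xe^{-c\varepsilon x}n^{-\alpha}$.

For large $x$, both diagonal blocks of $Z\succeq0$ are $O(n^{-\alpha})$, so $\|Z\|\le Cn^{-\alpha}$. Now use $\|PZ\|^2\le\|PZP\|\,\|Z\|$ and $\operatorname{rank}P\le n$. For large $x$ this gives $\|P\hat E\|_F^2\le\varepsilon n^{1-2\alpha}$.

Let $Y'$ and $N'$ be the compressions of $Y$ and $\hat N$ to the range of $I-P$. Then $0\preceq N'\preceq Y'+1/(2\tau)$, so $\operatorname{tr}N'^2\le\operatorname{tr}N'Y'+\operatorname{tr}N'/(2\tau)$. Since $N'$ has rank at most $n$,

$$\|Y'-N'\|_F^2\le\|Y'\|_F^2+\frac{\operatorname{tr}N'}{2\tau}\le\sum_{k>(1-2\varepsilon)n}\lambda_k^2+\frac Cx\,n^{1-2\alpha}.$$

Conclude with $\|\hat E\|_F^2\le2\|P\hat E\|_F^2+\|Y'-N'\|_F^2$. ∎

**Proof of Theorem 2(ii).** By Lemma 13 and Proposition 14, Lemma 11 applies with

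$$\varphi(\eta)=\hat R(\eta T),\qquad \zeta=T^{-1/(3\alpha)},\qquad \chi=c(T/n^\alpha)^{1+\rho}=T^{-o(1)}.$$

It gives $0<1-\eta_{n,T}\le\zeta T^{o(1)}$, $H_{n,T}(\eta_{n,T})\le C\zeta T^{-\rho}$, and

$$L^*_{n,T}=\hat R(T)+O(\zeta T^{-\rho}). \tag{16}$$

With (11), this bounds $b_{n,T}$. By (2), (11) and Lemma 7(b),

$$c_{n,T}\le H_{\infty,T}(\eta_{n,T})+R_{\infty,T}(\eta_{n,T})-R_{\infty,T}(1)\le\zeta T^{-\rho+o(1)}.$$

By (11) and Lemma 7(d), $L^*_{\infty,T}=\hat R^\infty(T)+O(T^{-1-\rho}\log T)$. In this regime $n^{-\alpha\rho}=T^{-\rho-o(1)}$. So (16) and Lemma 15(a) give $L^*_{n,T}-L^*_{\infty,T}\ge cn^{-\alpha\rho}$ w.h.p., and the bound on $c_{n,T}/a_{n,T}$ follows. ∎

**Proof of Theorem 2(iii).** Given $\varepsilon$, take $x$ from Lemma 15(b). Apply Proposition 14 at the horizon $\lceil2xn^\alpha\rceil$, and then (10) up to time $T$. This gives $\sup_{\mathcal I}R_{n,T}\le(1+C\varepsilon)\mathcal L_n$ w.h.p. The rank bound gives $R_{n,T}\ge\mathcal L_{n+1}$. Hence $R_{n,T}/\mathcal L_n\to1$ in probability, uniformly on $\mathcal I$.

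Comparing with $\eta=1/2$ shows that $H_{n,T}(\eta_{n,T})=o_p(\mathcal L_n)$ and $L^*_{n,T}=(1+o_p(1))\mathcal L_n$. Since $T^{-\rho}=o(\mathcal L_n)$, this identifies $a_{n,T}$. Proposition 10(b) then gives

$$c_{n,T}\le2H_{n,T}(\eta_{n,T})+Ce^{-cT}+CT^{-\rho}=o_p(\mathcal L_n).\qquad∎$$

**Proof of Theorem 1.** The claim about $\eta_{\infty,T}$ was proved at the end of Appendix D.

For the upper bound, take $\eta=1/2$. Apply Lemma 13(c) and Proposition 14 with $\omega=1$ at the horizon $\min(T,\lfloor n^\alpha\rfloor)$, and continue with (10).

For the lower bound, the rank constraint gives $L^*_{n,T}\ge\mathcal L_n$. In each of the three cases of Theorem 2, the proofs above also give $L^*_{n,T}\ge(1-o_p(1))L^*_{\infty,T}$, and $L^*_{\infty,T}\asymp T^{-\rho}$. ∎

## Appendix G. Frozen features

**Proof of Proposition 3.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $A_0$. Let $\mathcal E_{ij}$ be the entries of $\Sigma-A_0$ in an eigenbasis of $A_0$. The loss

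$$L^{\rm lin}_{n,T}(\eta)=\tfrac14\sum_{i,j}\mathcal E_{ij}^2\big(1-\eta(\mu_i+\mu_j)\big)^{2T}$$

is convex in $\eta$. Because $s_1$ is a simple top eigenvalue, $\mu_1=m_0+O_p(1/n)$. Hence $\sqrt n(\mu_1/s_1-1)\Rightarrow N(0,2)$. Evaluating at a fixed $\eta<1/s_1$ shows that $a^{\rm lin}_{n,T}=O_p(1)$.

Fix $\varepsilon>0$ and put $\eta_*=(1-\varepsilon/\sqrt n)/\mu_1$. We show that the loss is decreasing at $\eta_*$, that is,

$$\sum_{i,j}\mathcal E_{ij}^2(\mu_i+\mu_j)\big(1-\eta_*(\mu_i+\mu_j)\big)^{2T-1}>0. \tag{17}$$

The negative terms have total size at most $C(1-2\varepsilon/\sqrt n)^{2T-1}$.

For the positive terms, consider $j_0:=\lceil\sqrt n\rceil<i\le n$. Lemma 6 gives $cn^{-\alpha}\le\mu_i\le Cn^{-\alpha/2}$. It also shows that the compression of $\Sigma$ to $\ker A_0$ has norm at most $Cn^{-\alpha}$. By interlacing, that compression has trace at most $Cn^{1-\alpha}$. Ky Fan's trace inequality now gives, w.h.p.,

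$$\sum_{j_0<i\le n}\mathcal E_{ii}\ge\sum_{k>j_0}\big(\lambda_k-(A_0)_{kk}\big)-Cn^{1-\alpha}\ge cn^{(1-\alpha)/2}.$$

By Cauchy–Schwarz, these diagonal terms contribute at least $cn^{-2\alpha}(1-Cn^{-\alpha/2})^{2T-1}$ to (17). This dominates the negative terms, because $\alpha>1$ and $T\gg\sqrt n\log n$.

By convexity, the tuned learning rate is at least $\eta_*$ w.h.p. On the event $\mu_1\le s_1(1-3\varepsilon/\sqrt n)$, its infinite-width loss is therefore at least

$$\tfrac14(1-s_1)^2(1+4\varepsilon/\sqrt n)^{2T}\to\infty.$$

The probability of this event tends to $P(N(0,2)\le-3\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

## Appendix H. Compute-optimal transfer

**Proof of Theorem 5.** Let $\ell(n,T)$ be a median of $L^*_{n,T}$.

*Concentration.* Suppose $T\asymp n^\alpha$, and take $\tau=T$. W.h.p., $\|\mathcal A^{-1}\|$ and $\|\Gamma^{1/2}V\|$ are at most $C$. On this event, (14) shows that $T\|\hat E\|_F$ is a $Cn^{-1/2}$-Lipschitz function of $G$ in the Frobenius distance.

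By Gaussian isoperimetry [3], any two events of probability at least $\delta$ contain points at distance at most $C_\delta$. So $T\|\hat E\|_F$ fluctuates by $O_p(n^{-1/2})$, while its size is of order $\sqrt n$. With (16), we obtain

$$L^*_{n,T}=(1+o_p(1))\hat R(T)=(1+o_p(1))\ell(n,T). \tag{18}$$

*Target sizes.* Let $(M,T)$ minimize $\ell$ subject to $MT\le\mathcal F$. If the width stays bounded, the loss is bounded below by the rank constraint. If the horizon stays fixed and the width diverges, the tuned loss converges to $L^*_{\infty,T}>0$. Theorem 1 therefore forces $M\asymp\mathcal F^{1/(1+\alpha)}$ and $T\asymp M^\alpha$. In particular, $T^-:=\lfloor T-\mathcal F_0/M\rfloor\sim T$ and $T_0=o(T)$.

*The transferred run.* Apply Lemma 11 to the proxy and its grid, with $\chi=c$ and a suitable $\zeta=o(1)$. It gives $\hat\eta<1$, $\hat\eta\to1$ and $h_{T_0}(\hat\eta)=o(T_0^{-\rho})$, all w.h.p.

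Since $h_{T_0}(\hat\eta)\ge(2\hat\eta-1)^{2T_0}/(T_0+1)$ and $\rho>1$, eventually $(2\hat\eta-1)^{2T_0}\le e^{-\rho}$. Hence, for every $t\ge T_0$,

$$h_t(\hat\eta)\le(2\hat\eta-1)^{2(t-T_0)}h_{T_0}(\hat\eta)\le e^{-\rho(t/T_0-1)}h_{T_0}(\hat\eta)\le(T_0/t)^\rho h_{T_0}(\hat\eta).$$

So $H_{M,T^-}(\hat\eta)=o_p(T^{-\rho})$. Proposition 14, Lemma 13(c) and (18), applied at width $M$, give

$$L^{\rm tr}=\hat R(\hat\eta T^-)+o_p(T^{-\rho})=(1+o_p(1))\ell(M,T).$$

*Competitors.* Let $n'T'\le\mathcal F$, and fix a large constant $C_1$. It suffices to argue along subsequences, in two cases.

If $T'^{-\rho}+n'^{-\alpha\rho}\ge C_1\mathcal F^{-\alpha\rho/(1+\alpha)}$, the lower bounds above give $L^*_{n',T'}\ge2\ell(M,T)$ w.h.p. Both claims follow.

Otherwise, $T'/n'^\alpha$ lies in a fixed compact subset of $(0,\infty)$. Then (18) and $\ell(M,T)\le\ell(n',T')$ prove (a).

If in addition $n'T'\le\mathcal F/2$, the allocation $(n',2T')$ is feasible. By Lemma 13(b) and (c) at width $n'$, we have $\hat R(2T')\le(1-2c)\hat R(T')$ w.h.p. Using (18) twice,

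$$\ell(M,T)\le\ell(n',2T')\le(1-2c+o_p(1))L^*_{n',T'}.$$

This proves (b). ∎
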